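\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\renewcommand{\emptyset}{\varnothing}

\begin{document}
\title[Uniqueness in the Random Utility Model]{A Short Proof of the Uniqueness Theorem for the Random Utility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Turansick showed that a random utility representation is unique exactly when the probability flow diagram has no two supported paths that branch. We prove this without decomposing a flow. One extremal choice shows that, if the support of a representation contains no branching pair, then the probability of every order, in the support or not, equals the weight of an edge on its path. Together with the familiar exchange of tails, this gives both directions of the theorem. It also gives Turansick's contour set test and his theorem on identification of the support.
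\end{abstract}

\maketitle

\section{Introduction}

The random utility model of \citet{BM} explains choice frequencies by a distribution over preferences. Different distributions can produce the same frequencies, so an analyst needs to know when the data determine the distribution. \citet{T} answers this question using a weighted graph, computed from the data, in which each preference is a path. His main theorem says that the distribution is unique unless two paths with positive edge weights come together and then separate. Such paths are said to branch.

It is easy to see why branching should matter. Two agents whose paths branch can exchange the lower parts of their rankings without affecting aggregate choice. The difficulty is that a path can have positive weight on every edge while no agent holds the corresponding preference, because each of its edges may be used by someone else. A branching pair in the graph therefore need not be a pair of agents. The usual remedy is to put mass on the desired paths and decompose the remaining flow into a new population.

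We avoid that construction by working with the population we are given. Suppose that no two of its preferences branch. Take any path, and among the other paths in the population find one that follows it from the top for as long as possible. The next edge of the first path is then used by no other path in the population. So the weight of this edge is the probability of the path. This identifies the distribution, and it also shows that every path outside the population has an edge of weight zero, which removes the difficulty above. All three theorems of \citet{T} follow at full strength.

Section 2 sets out the model. Section 3 states the theorems and explains the argument, and Section 4 compares it with earlier ones. The appendix contains the proofs, which rely on no outside results.

\subsection{Related Literature}

The theorems are due to \citet{T}, and our contribution is the proof. The interpretation of the edge weights is from \citet{Fa}, and the graph is from \citet{Fi}. The exchange of tails underlies the example of \citet{Fish} and is used by \citet{T}. \citet{CT24,CT26} prove the stronger result that sequences of such exchanges connect any two observationally equivalent distributions. \citet{DS} interpret Turansick's condition as non-adjacency of vertices of the multiple choice polytope. \citet{S} constructs a canonical, branching-independent representation, and \citet{ChT} study sets of preferences on which the model is identified.\footnote{For the last five papers we rely on the stated results and have not examined the proofs in detail. The step-by-step comparison in Section 4 is with \citet{T} and the work on funnels.}

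Reading the probability of a path from an edge that belongs to it alone is also an existing idea. It is how \citet{T} proves sufficiency. Acyclic graphs in which every source-to-sink path has such a private edge are the \emph{funnels} of \citet{MMNS}, who characterize them by the absence of a merge followed by a split. \citet{K} note that flows on funnels decompose uniquely. The shortest treatment we know is in Lemmas 2 and 3 of \citet{XZF}. Our Claim 2 is a variant of the private edge argument with two changes: its hypothesis concerns only the support of one representation, and its conclusion covers paths outside that support.

\section{The Random Utility Model and Fishburn's Example}

Let $X$ be a set of $n\geq 1$ alternatives and $\Pi$ the set of linear orders on $X$. A system of choice probabilities $(X,P)$ specifies a distribution $P_A$ on each non-empty $A\subseteq X$.

\begin{definition}
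A distribution $\nu$ on $\Pi$ is a \emph{representation} of $(X,P)$ if, whenever $x\in A\subseteq X$,
\[
P_A(x)=\nu\{\pi : x \text{ is the best element of } A \text{ under } \pi\}.
\]
Its \emph{support} is $S_\nu=\{\pi:\nu(\pi)>0\}$. A system with a representation is \emph{rationalizable}.
\end{definition}

\begin{definition}
The \emph{Block--Marschak polynomials} $q(x,A)$ are the unique solution of the triangular system
\begin{equation}\label{eq:bm}
P_A(x)=\sum_{B\supseteq A}q(x,B),\qquad x\in A\subseteq X.
\end{equation}
The \emph{probability flow diagram} has the subsets of $X$ as nodes. For each $x\in A$ it has an edge $e=(x,A)$ from $A$ down to $A\setminus\{x\}$, with weight $q(e)$.
\end{definition}

A \emph{path} runs along edges from $X$ down to $\emptyset$. We identify an order $\pi$ with the path $A_0^\pi,\dots,A_n^\pi$, where $A_k^\pi$ is what remains of $X$ after the best $k$ alternatives are removed. Let $M_e$ be the set of paths that use the edge $e$. As \citet{Fa} observed, for any distribution $\nu$,
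\begin{equation}\label{eq:rep}
\nu \text{ is a representation}\quad\Longleftrightarrow\quad \nu(M_e)=q(e)\text{ for every edge } e.
\end{equation}
Indeed, each path uses exactly one edge of the form $(x,B)$, and it ranks $x$ best in $A$ exactly when that $B$ contains $A$. Hence $\nu$ is a representation exactly when the numbers $\nu(M_{(x,B)})$ solve \eqref{eq:bm}. In particular, every representation $\nu$ satisfies
\begin{equation}\label{eq:bound}
\nu(\pi)\leq q(e)\quad\text{for every edge $e$ of $\pi$.}
\end{equation}

\begin{example}[\citealp{Fish}]
Let $X=\{a,b,c,d\}$ and write orders from best to worst. Let $\nu_1$ be uniform on $\{abcd,\,badc\}$ and let $\nu_2$ be uniform on $\{abdc,\,bacd\}$. The two paths of $\nu_1$ meet at $\{c,d\}$, and exchanging their tails there gives the two paths of $\nu_2$. Both pairs use the same edges, so $\nu_1$ and $\nu_2$ represent the same system.
\end{example}

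\section{Characterizations of Uniqueness}

The main theorem uses two notions from \citet{T}.

\begin{definition}
A path is \emph{supported} if all of its edges have strictly positive weight.
\end{definition}

By \eqref{eq:bound}, every path in the support of a representation is supported. The converse fails: in Example 1, $abdc$ is supported but $\nu_1(abdc)=0$.

\begin{definition}
Paths $\pi$ and $\pi'$ \emph{branch} if there are $1\leq i\leq j\leq n-1$ such that $A_k^\pi=A_k^{\pi'}$ for $i\leq k\leq j$, while $A_{i-1}^\pi\neq A_{i-1}^{\pi'}$ and $A_{j+1}^\pi\neq A_{j+1}^{\pi'}$.
\end{definition}

Equivalently, two paths branch when they \emph{share a node and differ both somewhere above it and somewhere below it}. To recover $i$ and $j$ from such a node, let $i-1$ and $j+1$ be the nearest positions of disagreement on either side.

\begin{theorem}[\citealp{T}]
A rationalizable system has exactly one representation if and only if no two supported paths branch.
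\end{theorem}

The proof fixes a representation $\nu$ and asks whether $S_\nu$ contains a branching pair. If it does, exchanging tails gives a second representation (Claim 1). If it does not, every path $\pi$ has an edge of weight exactly $\nu(\pi)$ (Claim 2). In that case no representation can give any path more mass than $\nu$ does, so $\nu$ is unique. Moreover, every supported path lies in $S_\nu$, so no two supported paths branch.

The argument thus shows that uniqueness can be read from $S_\nu$. The second theorem says this in terms of contour sets.

\begin{definition}
The \emph{weak upper contour set} $U_\pi(x)$ consists of $x$ and the alternatives that $\pi$ ranks above $x$.
\end{definition}

\begin{theorem}[\citealp{T}]
A representation $\nu$ fails to be unique if and only if there are $\pi,\pi'\in S_\nu$ and $x,y,z\in X$ such that both orders rank $x$ and $y$ above $z$, and
\[
x\neq y,\qquad U_\pi(x)=U_{\pi'}(y),\qquad U_\pi(z)\neq U_{\pi'}(z).
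\]
\end{theorem}

An exchange of tails can be continued until one of the two paths has no mass left. This gives the third theorem.

\begin{theorem}[\citealp{T}]
A rationalizable system has exactly one representation if and only if all of its representations have the same support.
\end{theorem}

\section{Discussion}

Besides \eqref{eq:rep} and the exchange of tails, the proofs in \citet{T} have three components.
\begin{enumerate}
\item Necessity in Theorem 1 uses conservation of flow and an iterative decomposition algorithm to build representations that contain prescribed paths.
\item Sufficiency in Theorem 1 uses an analysis of where supported paths merge and split to locate private edges.
\item Theorem 2 uses a shortest branching section, conservation of flow, and a case distinction to find a branching pair inside a given support.
\end{enumerate}
Claim 2, whose proof is one paragraph, replaces all three.

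The work on funnels shortens the second component. The private edge argument of \citet{XZF} is about as long as Claim 2, so we claim no saving for sufficiency taken alone. Their converse, however, shows that \emph{some} flow on a non-funnel has two decompositions, whereas Theorem 1 concerns the \emph{given} flow. The standard way to pass from one to the other is to subtract a small multiple of the first flow from the second and decompose the remainder, which is the first component again. The third component remains as well. Theorem 2 can also be deduced from the connectivity theorem of \citet{CT24}, but that stronger theorem must then be proved. Our argument needs no conservation law, decomposition or connectivity theorem, and it never changes more than four probabilities.

Claim 2 also gives a formula for the representation. For a rationalizable system, let $m(\pi)$ be the least edge weight on $\pi$. Every representation is bounded by $m$, by \eqref{eq:bound}, and a unique representation equals $m$, by Claims 1 and 2. So uniqueness holds exactly when $\sum_\pi m(\pi)=1$. The analogous equality between flow value and total path capacity characterizes convex flow games \citep[Theorem 1]{XZF}.

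\appendix
\section{Proofs}

Throughout, $\nu$ is an arbitrary fixed representation of $(X,P)$.

\subsection{Proof of Theorem 1}

\begin{claim}
If two paths in $S_\nu$ branch, then some representation has a support different from $S_\nu$.
\end{claim}

\begin{proof}
Let $\sigma,\tau\in S_\nu$ share the node $A$ and differ both above and below it, with $\nu(\sigma)\leq\nu(\tau)$. Exchanging their parts below $A$ gives paths $\sigma',\tau'\notin\{\sigma,\tau\}$. Each edge is used as many times by $\sigma',\tau'$ as by $\sigma,\tau$. Move mass $\nu(\sigma)$ from $\sigma$ to $\sigma'$, and the same mass from $\tau$ to $\tau'$. By \eqref{eq:rep} the resulting distribution is a representation, and its support omits $\sigma$.
\end{proof}

\begin{claim}
If no two paths in $S_\nu$ branch, then every path $\pi\in\Pi$ has an edge $e_\pi$ with $q(e_\pi)=\nu(\pi)$. Consequently, $\nu$ is the only representation.
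\end{claim}

\begin{proof}
By \eqref{eq:rep}, we may take for $e_\pi$ any edge of $\pi$ that is used by no path in $T=S_\nu\setminus\{\pi\}$. If $T$ is empty, every edge of $\pi$ qualifies. Otherwise choose $\sigma\in T$ sharing the longest initial segment with $\pi$. Let $A$ be the last node of that segment and $e_\pi$ the edge by which $\pi$ leaves $A$. Suppose that some $\tau\in T$ uses $e_\pi$. Then $\sigma$ and $\tau$ share $A$ and differ below it. They do not branch, so they agree above $A$. Thus $\tau$ follows $\pi$ down to $A$ and then one edge further, contrary to the choice of $\sigma$. This proves the first assertion. Any representation $\mu$ now satisfies $\mu(\pi)\leq q(e_\pi)=\nu(\pi)$ for all $\pi$, by \eqref{eq:bound}. Both have total mass one, so $\mu=\nu$.
\end{proof}

Suppose that no two supported paths branch. All paths in $S_\nu$ are supported, so $\nu$ is unique by Claim 2.

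Conversely, suppose that $\nu$ is unique. By Claim 1, no two paths in $S_\nu$ branch. By Claim 2, every supported path $\pi$ has $\nu(\pi)=q(e_\pi)>0$ and so lies in $S_\nu$. Hence no two supported paths branch. \qed

\subsection{Proof of Theorem 2}

By Claims 1 and 2, $\nu$ fails to be unique exactly when two paths in $S_\nu$ branch. It remains to check that $\pi$ and $\pi'$ branch exactly when there are $x,y,z$ as in the theorem.

Given such $x,y,z$, the set $A=X\setminus U_\pi(x)=X\setminus U_{\pi'}(y)$ is a node of both paths and contains $z$. The paths enter it from the distinct nodes $A\cup\{x\}$ and $A\cup\{y\}$. If they agreed below $A$, both orders would place $X\setminus A$ on top and rank $A$ in the same way, giving $U_\pi(z)=U_{\pi'}(z)$. So they also differ below $A$, and they branch.

Conversely, let the paths branch, with common nodes $A_i,\dots,A_j$ as in the definition. Let $x$ and $y$ be the alternatives that $\pi$ and $\pi'$ remove on entering $A_i$, and let $z$ and $z'$ be those they remove on leaving $A_j$. Then $x\neq y$, $z\neq z'$, and $U_\pi(x)=X\setminus A_i=U_{\pi'}(y)$. Since $x,y\notin A_i$ and $z\in A_i$, both orders rank $x$ and $y$ above $z$. Finally, $z'$ belongs to $U_{\pi'}(z)$ but not to $U_\pi(z)$. \qed

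\subsection{Proof of Theorem 3}

If all representations have the same support, then no two paths in $S_\nu$ branch, by Claim 1, and so $\nu$ is unique, by Claim 2. The converse is immediate. \qed

\end{document}
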